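# RANDOM PROBES VERSUS GRADIENTS: THE OPTIMAL TRADEOFF UNDER LOW EFFECTIVE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With $m$ random probes, the symmetric rank-one (SR1) update approximates a fixed Hessian of trace $T$ to within about $T/m$. We show that the same factor governs general convex minimization, and that each probe needs to return only a scalar. Suppose the Hessian has norm at most $L$ and trace at most $T$ at every point, and a minimizer lies within distance $D$. We prove that the dimension-free minimax error with $k$ gradients and $Q$ function values is

$$\tilde\Theta\left(\min\left\{\frac{LD^2}{k^2},\ \frac{TD^2}{k(k+Q)}\right\}\right).$$

Up to logarithms, Nesterov's rate can therefore be beaten exactly when more than $d_{\rm eff}=T/L$ values are available per gradient. Beyond this threshold, the two budgets multiply. The upper bound has no logarithmic factor, needs no self-concordance, and stores no matrix. The lower bound covers all randomized algorithms with exact real answers and unrestricted query points, even if every gradient comes with the full Hessian.

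## 1 INTRODUCTION

We study the convex problem

$$\min_{x\in\mathbb R^d}f(x)$$

when $d$ is large and the Hessian has small trace.

Our starting point is *Implicit Bias of Hessian Approximation in Regularized Randomized SR1 Method* [1]. That paper proves that $m$ randomized SR1 updates approximate a matrix $\mathbf A\succeq0$ with spectral error $\tilde{\mathcal O}(\operatorname{tr}\mathbf A/m)$. For $M$-self-concordant objectives, it derives the rate $\tilde{\mathcal O}(T^2M^2D^4/k^2)$, using one gradient and one Hessian-vector product per iteration.

The matrix result suggests more than this rate delivers. It suggests that random probing can replace the smoothness constant $L$ by $T/m$, and so outperform accelerated gradient descent (AGD). For a general objective, however, the directions of large curvature change from point to point, and there is no fixed matrix to learn. This raises a question: how many gradients can random probing save, and how much must the probes reveal?

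We answer it by counting two resources separately: $k$ calls that return full derivatives, and $Q$ calls that return one number.

1. **A faster method.** With $2m$ function values per gradient, the error is at most $33TD^2/(mk^2)$. The dimension-free rates of the two pure approaches are $LD^2/k^2$ and $TD^2/Q$. Their combination achieves $TD^2/(kQ)$, which can be polynomially smaller than both.
2. **A matching lower bound.** For every $k,Q,L,T$, no algorithm improves on the better of this method and AGD by more than a factor $\mathcal O(\log^2(2k+2Q))$.
3. **A tool for exact oracles.** After a small random perturbation of a smooth objective, an exact scalar answer is worth only logarithmically many bits. This remains true when scalar queries are interleaved with Hessian queries.

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the method. Section 5 gives the lower bound and its consequences, and Section 6 concludes. The appendix contains complete proofs.

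## 2 RELATED WORK

**Hessian approximation and effective dimension.** Lin et al. [2] established explicit local rates for randomized SR1, and [1] gave the global analysis described above. Liu et al. [3] showed that, for quadratics, a trace bound improves the exponent of the gradient complexity from $1/2$ to $1/3$. Their extension to other convex functions assumes a Lipschitz Hessian. With $Q=k^2$ values, our method attains the rate $TD^2/k^3$ for all convex functions of bounded Hessian trace. With more values it is faster still.

**Random search.** Nesterov and Spokoiny [4] accelerated Gaussian random search, with complexity proportional to $d$. Omiya et al. [5] study accelerated subspace methods measured in directional derivatives. Trace-dependent guarantees for function-value methods appear in [6, 7, 8]. Our Lemma 1 is a descent estimate of this known type. We combine it with linear coupling [9]. The new step is to drive the momentum sequence with rare exact gradients, which retains acceleration and removes the dependence on $d$.

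**Oracle tradeoffs and lower bounds.** Tradeoffs between gradients and Hessians are studied in [10, 11]. Dorn et al. [12] prove lower bounds when only values are available. Such dimension-dependent bounds can be transferred to a mixed budget by taking $d\approx Q/k$ and charging $d$ values per gradient. That argument does not cover Hessian queries. It also fails for $Q\ll k^2$, where cutting planes solve the resulting problem using the gradients alone.

Our hard function descends from smoothed maxima of affine functions [13, 14, 15], and uses the variational formula for tail averages [16]. Its analysis borrows sample compression [17], the gluing of Taylor polynomials [18], and the principle that Gaussian noise limits the information in an adaptive linear measurement [19].

## 3 PRELIMINARIES

### 3.1 NOTATION AND PROBLEM SETUP

Norms are Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants. Fix $0<L\le T$ and $D>0$, and put $d_{\rm eff}=T/L$.

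**Assumption 1** (Curvature). *The function $f\in C^2(\mathbb R^d)$ satisfies $0\preceq\nabla^2f(x)\preceq L\mathbf I$ and $\operatorname{tr}\nabla^2f(x)\le T$ for every $x$.*

**Assumption 2** (Initial distance). *The minimum $f^*$ is attained at some $x^*$ with $\|x^*\|\le D$.*

There are two kinds of query at a point $x$.

- A **full query** returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$.
- A **scalar query** returns one linear functional of this triple, chosen by the algorithm. Examples are a value, a directional derivative, or an entry of a sketched Hessian.

Answers are exact. Algorithms are measurable, may be randomized, and may interleave the queries adaptively. For $k\ge1$ and $Q\ge0$, define

$$\mathcal E(k,Q)=\sup_d\ \inf_{\mathcal A}\ \sup_f\ \mathbb E[f(\hat x)-f^*].$$

Here $\mathcal A$ makes at most $k$ full and $Q$ scalar queries before returning $\hat x$, and $f$ satisfies Assumptions 1 and 2. Our upper bounds use only gradients and values.

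### 3.2 METHODOLOGY

**SR1 as line minimization.** Let $\mathbf R=\mathbf A-\mathbf B\succeq0$ be the residual of a Hessian approximation. For a probe $\xi$ with $\xi^\top\mathbf R\xi>0$,

$$\min_{t\in\mathbb R}(x+t\xi)^\top\mathbf R(x+t\xi)=x^\top\left(\mathbf R-\frac{\mathbf R\xi\xi^\top\mathbf R}{\xi^\top\mathbf R\xi}\right)x.$$

The matrix on the right is the next SR1 residual. The spectral theorem of [1] thus says that minimizing a quadratic along $m$ random directions leaves a function with smoothness $\tilde{\mathcal O}(T/m)$. Searching along a line makes sense for any objective, and it requires only scalar information.

**Coupled sequences.** An accelerated method has a descent sequence $y$, judged by its function value, and a momentum sequence $z$, judged by its distance to $x^*$. Isotropic noise is charged a factor $T$ in the first and a factor $d$ in the second. We therefore use probes for $y$ and gradients for $z$.

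## 4 ACCELERATION BY SCALAR PROBES

### 4.1 MOTIVATION AND MAIN RESULT

One probe decreases $f$ as much as a gradient step of length $c/T$.

**Lemma 1.** *Let Assumption 1 hold. For $\xi\sim N(0,\mathbf I)$ and $\nu>0$, set*

$$y=x-\frac{f(x+\nu\xi)-f(x)}{8T\nu}\,\xi.\tag{1}$$

*Then $\mathbb Ef(y)\le f(x)-\|\nabla f(x)\|^2/(32T)+T\nu^2d^3$.*

---

**Algorithm 1** Accelerated Random Probing

1. **Requires:** integers $k,m\ge1$, trace bound $T$, difference parameter $\nu$. Set $y_0=z_1=0$.
2. **For** blocks $j=1,\dots,k$:
   - Draw $I_j$ uniformly from $\{(j-1)m+1,\dots,jm\}$.
   - For each $t$ in this range, set $x_t=\frac{t-1}{t+1}y_{t-1}+\frac2{t+1}z_j$, and obtain $y_t$ from $x_t$ by (1) with a fresh probe.
   - If $j<k$, set $z_{j+1}=z_j-\frac{I_j}{32T}\nabla f(x_{I_j})$.
3. **Return** $y_{km}$.

---

**Theorem 1.** *Under Assumptions 1 and 2, let $\nu\le D/(m(kd)^{3/2})$. Algorithm 1 uses $k-1$ gradients and $2km$ values, and*

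$$\mathbb Ef(y_{km})-f^*\le\frac{33\,TD^2}{mk^2}.$$

*Consequently,*

$$\mathcal E(k,Q)\le CD^2\min\left\{\frac L{k^2},\frac T{k(k+Q)}\right\}.$$

The method stores a constant number of vectors and performs $\mathcal O(d)$ arithmetic operations per query.

### 4.2 PROOF SKETCH OF THEOREM 1

Within a block, the momentum sequence should move by a weighted sum of $m$ gradients. Algorithm 1 samples one term of that sum. The second moment of the sample is a weighted sum of squared gradient norms, and the descent in Lemma 1 pays for exactly this quantity. Gradients at different points never need to be similar, which is why no control on the variation of the Hessian is required. The details are in Appendix B.

## 5 OPTIMALITY OF THE TRADEOFF

### 5.1 MOTIVATION AND MAIN RESULT

Algorithm 1 discards each probe after using it. One might expect to do better by retaining the probes in a Hessian model, as quasi-Newton and subspace Newton methods do. On this class, the possible gain is at most polylogarithmic.

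**Theorem 2.** *For all $k\ge1$, $Q\ge0$ and $0<L\le T$,*

$$\mathcal E(k,Q)\ge cD^2\min\left\{\frac L{k^2},\ \frac T{k(k+Q)\ln^2(2k+2Q)}\right\}.$$

In particular, AGD is optimal up to a constant whenever $(1+Q/k)\ln^2(2k+2Q)\le d_{\rm eff}$. The case $Q=0$ covers the gradient and Hessian-vector oracle of [1].

### 5.2 PROOF SKETCH OF THEOREM 2

There are two difficulties. Gaussian probes of large norm interact with every hidden direction, so we cannot argue that directions are discovered in a fixed order. Also, an exact real number may contain many digits of information, which a later full query could help to decode.

For the first difficulty, we use a smoothed average of the $r$ largest among $\Theta(kr)$ random affine functions.

**Lemma 2** (Informal version of Lemma 5). *An algorithm with $k$ local queries approximately minimizes this function with probability at most $e^{-6kr}$.*

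For the second, we replace the function by noisy Taylor polynomials on tiny overlapping cells. At a full query we disclose every cell linked to the query point by earlier scalar queries. The newly disclosed cells then share no earlier scalar answer with the remaining hidden ones.

**Lemma 3** (Informal version of Lemma 6). *After this perturbation, $Q$ exact scalar queries increase the success probability by a factor at most $e^{CQ\log(d+Q)}$.*

Taking $r\approx1+(Q/k)\log(k+Q)$ proves the theorem.

### 5.3 APPLICATION TO EXPENSIVE GRADIENTS

**Corollary 1.** *Let a scalar query cost $1$ and a full query cost $\gamma\ge1$. Suppose $\kappa=LD^2/\varepsilon$ exceeds a sufficiently large absolute constant, and put*

$$W=\min\left\{\gamma\sqrt\kappa,\ \sqrt{\gamma d_{\rm eff}\kappa},\ d_{\rm eff}\kappa\right\}.$$

*The smallest positive integer budget that guarantees expected error $\varepsilon$ in every dimension lies between $cW/\ln^2(2W)$ and $CW$.*

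| Price of a gradient | Method | Optimal cost, up to logarithms |
|---|---|---|
| $\gamma\le d_{\rm eff}$ | AGD | $\gamma\sqrt\kappa$ |
| $d_{\rm eff}\le\gamma\le d_{\rm eff}\kappa$ | Algorithm 1 with $m\approx\gamma$ | $\sqrt{\gamma d_{\rm eff}\kappa}$ |
| $\gamma\ge d_{\rm eff}\kappa$ | Values only | $d_{\rm eff}\kappa$ |

At $\gamma=d_{\rm eff}\sqrt\kappa$, mixing the queries saves a factor $\tilde\Omega(\kappa^{1/4})$ over every method that uses only one kind. This gain requires randomness.

**Proposition 1.** *Every deterministic algorithm with $k$ full queries and $Q$ values or directional derivatives has worst-case error at least $cD^2\min\{L,T/\ln(2k)\}/k^2$ in dimension $2Q+2k+2$.*

## 6 DISCUSSION

The factor $T/m$ found in [1] for a fixed matrix also describes the best possible use of $m$ scalar probes per gradient on a changing Hessian. This gives the effective dimension an operational meaning: up to logarithms, it is the price, measured in function values, above which gradients should be supplemented by random probes. It remains open to determine the corresponding tradeoff under faster eigenvalue decay.

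# Appendix

## A NOTATION AND THEORY STRUCTURE

Write $B(x,\rho)$ for a closed ball. Theorem 1 follows from Lemma 1, and Theorem 2 follows from Lemmas 4–6. We use two published facts.

- AGD minimizes an $L$-smooth convex function to error $CLD^2/k^2$ with $k$ gradients [20].
- For $n\le d$, all singular values of a $d\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [21].

## B POSTPONED PROOFS IN SECTION 4

*Proof of Lemma 1.* Let $w$ be a centered Gaussian vector with covariance $\Sigma\preceq\sigma^2\mathbf I$. Gaussian integration by parts gives

$$\frac d{dt}\mathbb Ef(u+tw)=t\,\mathbb E\operatorname{tr}\big(\Sigma\nabla^2f(u+tw)\big)\le t\sigma^2T\qquad(t\ge0).$$

Hence

$$\mathbb Ef(u+w)\le f(u)+T\sigma^2/2.\tag{2}$$

Put $g=\nabla f(x)$ and $y'=x-\langle g,\xi\rangle\xi/(4T)$. If $g\ne0$, write $\xi=\alpha g/\|g\|+\xi_\perp$, where $\alpha\sim N(0,1)$ is independent of $\xi_\perp$. Then

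$$y'=x-\frac{\alpha^2}{4T}g-\frac{\alpha\|g\|}{4T}\xi_\perp.$$

Apply (2) conditionally on $\alpha$, and then use $\nabla^2f\preceq T\mathbf I$:

$$\mathbb Ef(y')\le f(x)+\frac{\|g\|^2}T\,\mathbb E\left[-\frac{\alpha^2}4+\frac{\alpha^4}{32}+\frac{\alpha^2}{32}\right]=f(x)-\frac{\|g\|^2}{8T}.$$

This also holds when $g=0$.

The difference quotient $(f(x+\nu\xi)-f(x))/\nu$ equals $\langle g,\xi\rangle+e$, with $|e|\le T\nu\|\xi\|^2/2$. Thus $y$ is the midpoint of $y'$ and $x-w$, where now $w=e\xi/(4T)$. We have

$$f(x-w)\le f(x)+\frac{\|g\|^2}{16T}+\frac92T\|w\|^2,\qquad \mathbb E\|w\|^2\le\frac{\nu^2\,\mathbb E\|\xi\|^6}{64}\le\frac{15}{64}\nu^2d^3.$$

Averaging the two bounds and using convexity proves the lemma. ∎

*Proof of Theorem 1.* Set

$$a_t=\frac t{32mT},\qquad A_t=\frac{t(t+1)}{64mT},\qquad g_t=\nabla f(x_t),\qquad\Delta=f-f^*.$$

All expectations below are finite because $\nabla f$ is Lipschitz. In block $j$ we have $A_tx_t=A_{t-1}y_{t-1}+a_tz_j$. Convexity at $x_t$ gives

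$$A_t\Delta(x_t)-A_{t-1}\Delta(y_{t-1})\le a_t\langle g_t,z_j-x^*\rangle.$$

Since $A_t/(32T)\ge ma_t^2/2$, Lemma 1 yields

$$\mathbb E[A_t\Delta(y_t)-A_{t-1}\Delta(y_{t-1})]\le\mathbb E\left[a_t\langle g_t,z_j-x^*\rangle-\frac m2a_t^2\|g_t\|^2\right]+A_tT\nu^2d^3.\tag{3}$$

The momentum update is $z_{j+1}=z_j-ma_{I_j}g_{I_j}$. For the analysis, define $z_{k+1}$ in the same way. The index $I_j$ is independent of $z_j$ and of the iterates in its block, so

$$\mathbb E\sum_{t\in\text{block }j}\left[a_t\langle g_t,z_j-x^*\rangle-\frac m2a_t^2\|g_t\|^2\right]=\frac12\mathbb E\left[\|z_j-x^*\|^2-\|z_{j+1}-x^*\|^2\right].$$

Sum (3) over $t$ and divide by $A_{km}\ge mk^2/(64T)$. This gives

$$\mathbb E\Delta(y_{km})\le\frac{32TD^2}{mk^2}+kmT\nu^2d^3\le\frac{33TD^2}{mk^2}.$$

If $Q\ge2k$, take $m=\lfloor Q/(2k)\rfloor\ge(k+Q)/(6k)$, and run whichever of Algorithm 1 and AGD has the better guarantee. If $Q<2k$, then $T/(k(k+Q))\ge L/(3k^2)$, so AGD suffices. ∎

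## C POSTPONED PROOFS IN SECTION 5

### C.1 A SMOOTHED AVERAGE OF THE LARGEST PIECES

For an integer $p\ge5$, let $\phi(u)=\min\{1,(u_+)^p\}$. Define $\psi$ by

$$\psi(0)=0,\qquad\psi'(u)=\int_{u-1}^u\phi.$$

Then $\psi$ is convex and $C^2$, vanishes on $(-\infty,0]$, and has derivative $1$ on $[2,\infty)$. Moreover,

$$0\le\psi''\le1,\qquad\psi''\le2^{-p}+2(p+1)\psi'.\tag{4}$$

Indeed, on $[0,1]$ we have $\psi'(u)=u^{p+1}/(p+1)$ and $\psi''(u)=u^p\le2^{-p}+2u^{p+1}$. On $[1,\infty)$ we have $\psi'\ge1/(p+1)$.

A *piece* is a pair $(v_i,\ell_i)\in\mathbb R^d\times\mathbb R$. Its *height* at $x$ is $Y_i(x)=\langle v_i,x\rangle+\ell_i$. Given $n$ pieces and an integer $1\le r\le n$, define

$$F(x)=\min_{t\ge0}\Phi(x,t),\qquad\Phi(x,t)=t+\frac1r\sum_{i=1}^n\psi(Y_i(x)-t).\tag{5}$$

Let $\mathbf V$ have columns $v_i$, and let $Y_{(r)}(x)$ be the $r$-th largest height.

**Lemma 4.** *The function $F$ is convex and nonnegative.*

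1. *If $t_0\le Y_{(r)}(x)-2$, the minimum in (5) may be restricted to $t\ge\max\{0,t_0\}$. Pieces of height at most $t_0$ may then be omitted. In particular, $F(x)\ge Y_{(r)}(x)-2$.*
2. *If $\|\mathbf V\|\le3/2$ and $n\le2^pr$, then $\|\nabla F\|\le3/2$, the gradient is $9/(4r)$-Lipschitz, and $\operatorname{tr}\nabla^2F\le6p$ almost everywhere.*

*Proof.* The function $\Phi$ is jointly convex and at least $t$. For $t\le Y_{(r)}(x)-2$, at least $r$ terms have $\psi'=1$, so $\partial_t\Phi\le0$. This proves convexity, nonnegativity and part 1.

Fix $x$ and a minimizing $t$. Optimality gives $\sum_i\psi'(Y_i(x)-t)\le r$. The function $\Phi(\cdot,t)$ lies above $F$ and touches it at $x$. Its Hessian is

$$\frac1r\sum_i\psi''(Y_i-t)\,v_iv_i^\top\preceq\frac9{4r}\mathbf I.$$

Since this holds for every $x$ and $F$ is convex, $F$ is $9/(4r)$-smooth. Its gradient is $r^{-1}\sum_i\psi'(Y_i(x)-t)v_i$, which has norm at most $3/2$.

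Wherever $F$ is twice differentiable, $\nabla^2F(x)\preceq\nabla_x^2\Phi(x,t)$. By (4), the trace is at most $\frac94(2^{-p}n/r+2p+2)\le6p$. ∎

### C.2 LOCAL QUERIES RARELY SUCCEED

Fix $k,r\ge1$ and put

$$s=(k+1)r,\quad n=40s,\quad d=16n,\quad K=12(k+1),\quad p=\lceil\log_2(n/r)\rceil.\tag{6}$$

Draw the pieces independently from $\pi=N(0,\mathbf I/d)\otimes\operatorname{Unif}[0,K]$.

We introduce an **exposure oracle**. Initially every piece is hidden. At a query $x$, let $\tau$ be the $r$-th largest height among the hidden pieces, or $-\infty$ if fewer than $r$ remain. The oracle returns $\tau$ and exposes every hidden piece of height at least $\tau-3$.

When $\|\mathbf V\|\le3/2$, the information received so far determines $F$ on $B(x,1/4)$. Indeed, heights change by at most $1/2$ on this ball, and $\tau\le Y_{(r)}(x)$. So Lemma 4 applies throughout the ball with $t_0=\tau-5/2$, and all hidden pieces may be omitted.

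**Lemma 5** (Formal version of Lemma 2). *Every randomized algorithm with $k$ exposure queries satisfies*

$$\mathbb P\big(F(\hat x)\le K/2-2\big)\le e^{-6s}.$$

*Proof.* Fix the algorithm's random seed, and treat its output as query $k+1$. Denote the queries and thresholds by $x_t,\tau_t$. By Lemma 4, success implies $\tau_{k+1}\le K/2$.

**Step 1: Fix the pieces that determine the thresholds.** For $J\subseteq[n]$, define the *$J$-run* by computing each threshold from the hidden pieces in $J$ only. The exposure rule still applies to all pieces. Call this run *clean* if, at every step, no hidden piece outside $J$ is higher than the threshold.

In the true run, collect the $r$ highest hidden pieces at each step, or all hidden pieces if fewer remain. This gives a set $J$ with $|J|\le s$. By induction on the step, the true run equals this $J$-run, which is clean.

**Step 2: Bound one $J$-run.** Fix $J$ and condition on its pieces. Now both $x_t$ and $\tau_t$ are determined before the $t$-th exposure. Let $U_0$ be the whole space of pieces, and define

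$$U_t=\{(v,\ell)\in U_{t-1}:\langle v,x_t\rangle+\ell<\tau_t-3\},$$

$$H_t=\{(v,\ell)\in U_{t-1}:\tau_t-3\le\langle v,x_t\rangle+\ell\le\tau_t\}.$$

Given the first $t$ answers, the hidden pieces outside $J$ are independent with law $\pi(\cdot\mid U_t)$. Because $\ell$ is uniform, $\pi(H_t)\le3/K$ for every possible query. Hence

$$\beta_t:=\sum_{j\le t}\pi(H_j)\le1/4\qquad(t\le k+1).$$

Define

$$w_t=\frac43\mathbf 1_{H_1\cup\dots\cup H_t}+\frac{1-\frac43\beta_t}{\pi(U_t)}\mathbf 1_{U_t},\qquad Z_t=\prod_{i\notin J}w_t(v_i,\ell_i),$$

omitting the second term of $w_t$ when $\pi(U_t)=0$. The factor of an already exposed piece does not change. For a piece hidden before step $t$, the conditional mean of its new factor is at most

$$\frac{\frac43\pi(H_t)+1-\frac43\beta_t}{\pi(U_{t-1})}=\frac{1-\frac43\beta_{t-1}}{\pi(U_{t-1})},$$

which is its old factor. By conditional independence, $Z_t$ is a nonnegative supermartingale with $Z_0=1$.

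Suppose the run is clean and $\tau_{k+1}\le K/2$. Every piece outside $J$ then lies in some $H_t$ or in $U_{k+1}$. For each fixed $x$, the variable $\langle v,x\rangle+\ell$ is symmetric about $K/2$ under $\pi$, so $\pi(U_{k+1})\le1/2$. Almost surely, every factor of $Z_{k+1}$ is therefore at least $4/3$. By Markov's inequality, this event has probability at most $(3/4)^{n-|J|}$.

**Step 3: Sum over $J$.** There are at most $(en/s)^s$ sets of size at most $s$. The success probability is at most

$$(40e)^s(3/4)^{39s}\le e^{-6s}.\qquad∎$$

### C.3 REMOVING EXACT SCALAR QUERIES

Let $\varrho$ be the product of $d$ copies of a fixed smooth even density, rescaled to have support in $[-1/(8\sqrt d),1/(8\sqrt d)]$. Thus $\varrho$ is supported in $B(0,1/8)$. Write $\bar F=F*\varrho$. A *ball query* at $x$ returns the restriction of $F$ to $B(x,1/4)$.

**Lemma 6** (Formal version of Lemma 3). *Let $S\ge\max\{d,Q,2\}$ and $\mu=S^{-3}$. Consider functions $F$ with $|F(0)|\le S$, $\|\nabla F\|\le S$ and $S$-Lipschitz gradient. There are a cutoff $\omega:\mathbb R^d\to[0,1]$, equal to $1$ on $B(0,S^4)$, and a randomized construction $F\mapsto f\in C^\infty$ with the following properties.*

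1. *With probability at least $0.99$, everywhere on $\mathbb R^d$,*
$$\big|f-\omega\bar F-\mu\|x\|^2\big|\le\mu,\qquad\|\nabla^2f-\omega\nabla^2\bar F-2\mu\mathbf I\|\le\mu.\tag{7}$$
2. *For every algorithm $\mathcal A$ with $k$ full and $Q$ scalar queries to $f$, there is an algorithm $\mathcal B$ with $k$ ball queries to $F$ such that, for every such $F$ and every Borel set $E$,*
$$\mathbb P(\mathcal A\text{ outputs a point of }E)\le S^{C_0Q}\,\mathbb P(\mathcal B\text{ outputs a point of }E).$$

*The constant $C_0$ is absolute. The left probability includes the randomness of the construction.*

*Proof.* Write $\mathsf P$ for a bound of the form $S^C$. Its absolute exponent may change between occurrences, but it does not depend on the parameter $h\in(0,1/2)$ below.

**Step 1: Cut off the function.** Let $\omega$ be a fixed smooth radial cutoff, rescaled to equal $1$ on $B(0,R)$ and to vanish outside $B(0,2R)$. Put $G=\omega\bar F$.

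On the support of $\omega$ we have $|\bar F|\le CSR$, $\|\nabla\omega\|\le C/R$ and $\|\nabla^2\omega\|\le C/R^2$. Therefore

$$\|\nabla^2G-\omega\nabla^2\bar F\|\le CS/R\le\mu/2$$

when $R$ is a sufficiently large constant multiple of $S^4$. All derivatives of $G$ of orders zero to three are bounded by $\mathsf P$.

**Step 2: Construct cells with small overlap.** The *cells* are the open cubes of the $d+1$ grids

$$h\left(\mathbb Z^d+\tfrac j{d+1}\mathbf 1\right),\qquad j=0,\dots,d.$$

Every point belongs to at most $d+1$ cells. Each coordinate of a point is at distance less than $h/(2d+2)$ from the walls of at most one grid. Thus every point lies at least this far inside some cell.

For each cell $\mathsf c$, take a product $b_{\mathsf c}$ of one-dimensional bumps with values in $[0,1]$. Choose it compactly supported in the cell and equal to $1$ at distance at least $h/(2d+2)$ from its walls. Then $1\le\sum b_{\mathsf c}\le d+1$. The functions $\chi_{\mathsf c}=b_{\mathsf c}/\sum_{\mathsf c'}b_{\mathsf c'}$ form a smooth partition of unity with

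$$\|\nabla^i\chi_{\mathsf c}\|\le\mathsf Ph^{-i}\qquad(i\le2).$$

**Step 3: Add noise.** For each cell meeting $B(0,2R)$, let $\theta_{\mathsf c}$ be the coefficient vector of the quadratic Taylor polynomial of $G$ about the center of the cell. Then $\|\theta_{\mathsf c}\|\le\mathsf P$. Stack these vectors into $\theta$, and draw

$$\Theta=\theta+h^3\zeta,\qquad\zeta\sim N(0,\mathbf I).$$

Let $P_{\mathsf c}$ be the polynomial with coefficients $\Theta_{\mathsf c}$, and set $P_{\mathsf c}=0$ for all other cells. Define

$$f(x)=\mu\|x\|^2+\sum_{\mathsf c}\chi_{\mathsf c}(x)P_{\mathsf c}(x).$$

The vector $\zeta$ has at most $\mathsf P(5R/h)^d$ coordinates. A Gaussian union bound gives $\|\zeta\|_\infty\le\mathsf Ph^{-1/2}$ with probability at least $0.99$. On this event, Taylor's theorem gives

$$\|\nabla^i(P_{\mathsf c}-G)\|\le\mathsf Ph^{5/2-i}\quad\text{on }\mathsf c,\qquad i\le2.$$

By the product rule and the overlap bound, $\sum_{\mathsf c}\chi_{\mathsf c}(P_{\mathsf c}-G)$ and its first two derivatives are bounded by $\mathsf Ph^{1/2}$. Choose $h=S^{-C}$ so that this is at most $\mu/2$ and also

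$$(Q+1)h\sqrt d\le1/8.\tag{8}$$

This proves part 1.

**Step 4: Describe the algorithm's information.** Subtract the known term $\mu\|x\|^2$ from all answers. A scalar answer is then a linear functional of $\Theta$, supported on the cells containing its query point.

Call two cells adjacent if an earlier scalar query point belongs to both. At a full query $x$, we *open* every cell connected by adjacency to a cell containing $x$, by disclosing its vector $\Theta_{\mathsf c}$. This determines the answer to the full query.

A shortest connecting path uses each scalar query at most once. By (8), the centers of these cells lie in $B(x,1/8)$. One ball query to $F$ at $x$ therefore determines all their means $\theta_{\mathsf c}$.

At any time, the information disclosed is the projection of $\Theta$ onto a subspace $\mathcal V$. This subspace is spanned by the opened coordinates and the functionals of earlier scalar queries. Given $F$, the algorithm's seed and the transcript, the projection onto $\mathcal V^\perp$ has law

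$$N\big(\Pi_{\mathcal V^\perp}\theta,\ h^6\Pi_{\mathcal V^\perp}\big).$$

This follows by induction: the next subspace is determined by the seed and the transcript, and orthogonal components of an isotropic Gaussian are independent.

**Step 5: Simulate the queries.** Algorithm $\mathcal B$ runs $\mathcal A$ and generates the disclosed information itself.

*Full queries.* Let $\mathcal U$ be the coordinate subspace of all cells connected to the query point. By the definition of adjacency, every spanning vector of $\mathcal V$ lies in $\mathcal U$ or in $\mathcal U^\perp$. The new information is therefore the projection of $\Theta$ onto $\mathcal U\cap\mathcal V^\perp$. Its conditional law involves only the means of those cells. So $\mathcal B$ samples it exactly after one ball query.

*Scalar queries.* Let $\lambda$ represent the requested functional. If $\lambda\in\mathcal V$, the answer is already determined. Otherwise, let $e$ be the normalized projection of $\lambda$ onto $\mathcal V^\perp$. The new information is

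$$\langle e,\Theta\rangle\sim N(\langle e,\theta\rangle,h^6).$$

The vector $e$ lies in $\mathcal V+\mathbb R\lambda$ and vanishes on opened coordinates. It is thus supported on the at most $Q(d+1)$ cells containing scalar query points. Hence $|\langle e,\theta\rangle|\le\Gamma$ for a fixed $\Gamma=S^C$.

Let $q$ be the pointwise supremum of the densities of $N(\beta,h^6)$ over $|\beta|\le\Gamma$. Its integral is

$$\Lambda=1+\frac{2\Gamma}{\sqrt{2\pi}\,h^3}\le S^{C_0}.$$

Algorithm $\mathcal B$ samples the new information from $q/\Lambda$, without any query.

The true transition law is at most $\Lambda$ times the simulated one at each scalar query. The two laws agree at all other steps. Multiplying over the transcript proves part 2. ∎

### C.4 FINAL PROOF

*Proof of Theorem 2.* Use the parameters (6) with

$$r=1+\left\lfloor\frac{C_1Q\ln(2k+2Q)}k\right\rfloor,\qquad S=d+Q.$$

For $C_1\ge1$, we have $s\ge C_1Q\ln(2k+2Q)$ and $S\le2000C_1(2k+2Q)^2$. A sufficiently large absolute $C_1$ therefore ensures

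$$C_0Q\ln S\le5s.\tag{9}$$

Draw $F$ as in Appendix C.2. Let $\mathcal G$ be the event that all singular values of $\mathbf V$ lie in $[1/2,3/2]$. Its probability is at least $1-2e^{-n/2}\ge0.99$. On $\mathcal G$, Lemma 4 and the bound $F(0)\le K$ allow us to construct $f$ by Lemma 6. Call the instance *good* if $\mathcal G$ and (7) both hold.

**Parameters of a good instance.** Lemma 4 and (7) give

$$\mu\mathbf I\preceq\nabla^2f\preceq L_0\mathbf I,\qquad\operatorname{tr}\nabla^2f\le T_0,\qquad\text{where }L_0=3/r,\quad T_0=7p.$$

There is a point $x^\circ$ with $\langle v_i,x^\circ\rangle=-(K+1)$ for all $i$ and $\|x^\circ\|^2\le4n(K+1)^2\le S^3$. All heights are negative on $B(x^\circ,1/8)$, so $\bar F(x^\circ)=0$. Since $\bar F\ge0$, (7) implies

$$\mu\|x^*\|^2-\mu\le f^*\le\mu\|x^\circ\|^2+\mu\le2.$$

In particular, $\|x^*\|^2\le D_0^2:=5nK^2$.

Suppose $F(\hat x)>K/2-2$. If $\|\hat x\|\le S^4$, then Jensen's inequality $\bar F\ge F$ gives $f(\hat x)\ge K/2-3$. Otherwise $f(\hat x)\ge S^5-1\ge K$. In either case, since $K\ge24$,

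$$f(\hat x)-f^*\ge K/4.\tag{10}$$

**Probability of success.** On $\mathcal G$, exposure queries simulate ball queries. For each $F$, apply Lemma 6 with $E=\{F\le K/2-2\}$, and then average over $F$. Lemma 5 and (9) give

$$\mathbb P\big(\mathcal G\text{ and }F(\hat x)\le K/2-2\big)\le S^{C_0Q}e^{-6s}\le e^{-2}.$$

With probability at least $1-e^{-2}-0.02>0.8$, the instance is good and (10) holds. Every algorithm therefore has expected error at least $K/5$ on some fixed good instance.

**Rescaling.** Put $\alpha=\min\{L/L_0,T/T_0\}$. The function $x\mapsto\alpha(D/D_0)^2f(D_0x/D)$ satisfies Assumptions 1 and 2, and queries to it are equivalent to queries to $f$. Since $D_0^2=200(k+1)rK^2$,

$$\mathcal E(k,Q)\ge\frac{\alpha D^2K}{5D_0^2}\ge cD^2\min\left\{\frac L{k^2},\frac T{prk^2}\right\}.$$

Finally, $p\le C\ln(2k)$ and $rk\le C(k+Q)\ln(2k+2Q)$. ∎

### C.5 PROOFS OF THE CONSEQUENCES

*Proof of Corollary 1.* AGD costs $\mathcal O(\gamma\sqrt\kappa)$. Algorithm 1 with one block uses no gradient and costs $\mathcal O(d_{\rm eff}\kappa)$. If $\gamma\le d_{\rm eff}\kappa$, the choice

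$$m=\lceil\gamma\rceil,\qquad k=\left\lceil\sqrt{33d_{\rm eff}\kappa/\gamma}\right\rceil$$

gives the middle term of $W$. Otherwise the middle term exceeds the last.

Conversely, suppose a budget $b\le W$ suffices. Apply Theorem 2 with $k=\lceil b/\gamma\rceil$ and $Q=b$. It gives

$$k^2\ge c\kappa\qquad\text{or}\qquad kb\ln^2(2W)\ge c\,d_{\rm eff}\kappa.$$

If $k=1$, the first alternative fails for large $\kappa$, and the second proves the claim. If $k\ge2$, substituting $k\le2b/\gamma$ in either alternative proves it. ∎

*Proof of Proposition 1.* In (5), take $r=1$, $n=k+1$, $p=\max\{5,\lceil\log_2n\rceil\}$, orthonormal vectors $v_j$, and $\ell_j=3(2k+2-j)$. Let $f$ be the convolution of $F$ with a smooth radial density supported in $B(0,1/4)$. By Lemma 4, $f$ has smoothness $\mathcal O(1)$ and Hessian trace $\mathcal O(\ln(2k))$. Its minimum is zero and is attained at a point of norm $\mathcal O(k^{3/2})$.

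Suppose $x$ is orthogonal to $v_j,\dots,v_{k+1}$. Apply Lemma 4 on $B(x,1/2)$ with $t_0=\ell_j-5/2$. It shows that, near $x$, $f$ is a function of $\langle v_1,\cdot\rangle,\dots,\langle v_j,\cdot\rangle$ alone. By radial symmetry, this function does not depend on the choice of orthonormal vectors.

Between full queries $j-1$ and $j$, answer scalar queries as though $v_j$ were orthogonal to their points and directions. At full query $j$, choose $v_j$ orthogonal to the earlier $v_i$ and to every point and direction used so far. Choose $v_{k+1}$ in the same way after the output. The stated dimension permits these choices, and all answers agree with the final function.

The error is at least $F(\hat x)\ge\ell_{k+1}-2=3k+1$. Rescaling as above completes the proof. ∎

## D LIMITATIONS

The two bounds differ by at most a squared logarithm, which we have not removed. The method reduces cost only when a gradient is more expensive than about $d_{\rm eff}$ scalar queries. This can happen with forward-mode differentiation or limited communication, but not when reverse-mode differentiation makes gradients as cheap as values. The lower bound concerns the whole class in Assumptions 1 and 2. It does not rule out faster rates for quadratics or for a fixed self-concordance constant.
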